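# Gaussian Noise Is the Easiest to Remove at a Given Randomized Smoothing Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian noise is widely believed to be the best choice for $\ell_2$ randomized smoothing (RS). The evidence compares noises at equal variance. That comparison cannot settle the question once the base classifier may denoise, because at equal variance Gaussian noise is also the hardest to remove. We compare noises at equal certificate instead. Take any noise for which the formula of Cohen et al. is valid, and any data distribution in a random orientation known to the denoiser. We prove that Gaussian noise with the same certificate preserves as much information about every feature of the data and allows as small a denoising error, up to lower-order terms. On separated data it also recovers the clean input as often. The leading constant is $1$, and the Exponential Standard Gaussian (ESG) family attains the information bound for every exponent. The results rest on an exact inequality that holds in every dimension $d\ge2$: a randomly rotated noise with $|\nabla\log p|\le S$ never transmits more information than Gaussian noise of variance $(d-1)/S^2$, whatever the input.

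## 1 Introduction

RS certifies a classifier by adding noise to its input. With noise $\mathcal N(0,\sigma^2I)$ and sampling probability $A$, the certified $\ell_2$ radius is $\sigma\Phi^{-1}(A)$ (Cohen et al., 2019). The choice of noise affects this radius twice. It determines the formula that turns $A$ into a radius, and it limits how large $A$ can be.

Shu et al. (2024) studied both effects for the ESG and Exponential General Gaussian (EGG) families. They derived a formula for ESG that converges to the Gaussian one for every exponent $\eta$. In their experiments ESG ties with Gaussian noise and EGG approaches it from below, and they suggested that the Gaussian performance is a ceiling. Their evidence about the second effect is empirical.

The two effects pull in opposite directions. At fixed variance, non-Gaussian noise has larger Fisher information, so small shifts are easier to detect and harder to certify. It is also easier to remove (Lapidoth, 1996), and strong RS pipelines begin with a denoiser (Salman et al., 2020; Carlini et al., 2023). A cleverly shaped noise might therefore gain more in denoising than it loses in certification.

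We prove that it cannot, unless it is aligned with the data in advance. Our main contributions are:

- **An exact comparison.** A bound on the score of a noise bounds its information by that of a Gaussian, for every input distribution (Theorem 5.1). The comparison extends to every feature of the input (Theorem 5.2), and to noises with only finite Fisher information (Theorem 5.3).
- **Optimality for denoised smoothing.** A noise that satisfies Cohen's formula with parameter $\sigma$ does no better than Gaussian noise of level $(1-o(1))\sigma$, in mean squared error or in exact recovery (Theorems 6.1 and 6.2).
- **The tie.** Every ESG distribution preserves the same information as Gaussian noise on every dataset, to leading order (Theorem 7.1).

We assume no independence between coordinates, log-concavity or symmetry, for either the data or the noise.

## 2 Related work

Yang et al. (2020), Blum et al. (2020) and Kumar et al. (2020) show that the Gaussian trade-off between noise magnitude and certificate is optimal in its dependence on $d$. Dong et al. (2021) obtain the sharp trade-off between variance and Fisher information from the Cramér–Rao inequality. Other noises are explored by Zhang et al. (2020), Hong et al. (2022) and, with double sampling (DSRS), Li et al. (2022) and Shu et al. (2024). These results do not bound what a denoiser can recover.

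Special cases of our information comparison are known. For Gaussian data it follows from de Bruijn's identity and the inequality of Stam (1959). Aras et al. (2019) give related bounds for log-concave data. For Gaussian noise of arbitrary covariance it follows from concavity in the precision matrix (Reeves et al., 2018).

Replica formulas for Haar-rotated models (Takeda et al., 2006; Tulino et al., 2013; Reeves, 2017), combined with Stam's inequality, suggest our asymptotic statements. The rigorous versions we know require product structure, together with matrices built from independent entries or a high-temperature condition (Barbier et al., 2018; 2019; Li et al., 2024).

Our proof uses interpolation (Guerra & Toninelli, 2002), integration by parts on the orthogonal group (see Collins et al., 2009), and a weak Gaussian side observation to control posterior covariances (El Alaoui & Montanari, 2022). Theorems 5.1 and 5.2 are forms of the "more capable" and "less noisy" orders of Körner & Marton (1977). The new step is that the interpolation remainder has a sign for every posterior, and that its leading part decreases under conditioning.

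## 3 Preliminaries

**Problem setup.** Let $d\ge2$. The input $X$ takes values $x_1,\dots,x_n\in\mathbb R^d$ with probabilities $\mu_i$, and $|x_i|\le L$. No constant below depends on $n$. Images in $[-1,1]^d$ have $L=\sqrt d$. The noise $Z$ has a density $p$, and $G$ is a standard Gaussian vector. Logarithms are natural.

**Randomized smoothing.** We compare noises through their certificate.

**Definition 3.1.** A noise $Z$ is *$\sigma$-Cohen* if, for every measurable $g:\mathbb R^d\to[0,1]$ and every $\delta$,
$$\mathbb E g(Z+\delta)\ge\Phi\big(\Phi^{-1}(\mathbb E g(Z))-|\delta|/\sigma\big).$$

This is the Neyman–Pearson bound from which Cohen et al. (2019) derive their radius. It puts no upper limit on the variance of $Z$.

**Denoised smoothing.** Since the $\ell_2$ threat model has no preferred axes, we average over the orientation of the data. The denoiser sees
$$U\quad\text{and}\quad Y=UX+Z,$$
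where $U$ is Haar distributed on $O(d)$ and $X,U,Z,G$ are independent. For spherically symmetric noise, including ESG and EGG, this is equivalent to seeing $X+Z$, so no averaging is involved.

Let $\pi$ be the posterior distribution of $X$. We use
$$\mathrm{mmse}(Z)=\mathbb E|X-\mathbb E[X\mid U,Y]|^2,\qquad \mathrm{acc}(Z)=\mathbb E\|\pi\|_\infty,\qquad A_\alpha(Z)=\mathbb E\|\pi\|_\alpha .$$
The first is the best denoising error and the second is the best probability of exact recovery. The third is a monotone function of Arimoto's conditional Rényi entropy.

**Standard identities.** Write $V_s=\sqrt s\,X+G$ and $M_s=\mathrm{Cov}(X\mid V_s)$. Independent observations at levels $s$ and $s'$ are equivalent to one at level $s+s'$. By Guo et al. (2005) and Payaró & Palomar (2009),
$$\frac{d}{ds}I(X;V_s)=\frac12\mathbb E\operatorname{tr}M_s,\qquad \frac{d}{ds}\mathbb E\operatorname{tr}M_s=-\mathbb E\|M_s\|_F^2. \tag{1}$$
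If $Z$ has finite variance, let $p_u$ be the density of $Z+\sqrt uG$ and $J_u=\int p_u|\nabla\log p_u|^2$. For $u>0$ (Stam, 1959; Villani, 2000),
$$\frac{d}{du}h(p_u)=\frac12J_u,\qquad \frac{d}{du}J_u=-\int p_u\|\nabla^2\log p_u\|_F^2. \tag{2}$$

## 4 Noise distributions and their scores

A noise has *finite Fisher information* if $\sqrt p\in H^1(\mathbb R^d)$. Its score is $\xi=\nabla\log p$, and we put
$$J=\mathbb E|\xi(Z)|^2,\qquad \tau(S^2)=\mathbb E\big(|\xi(Z)|^2-S^2\big)_+ .$$
The certificate controls both quantities.

**Lemma 4.1.** A $\sigma$-Cohen noise has finite Fisher information, with $J\le d/\sigma^2$. Moreover, for $0<\kappa\le1$,
$$\tau\Big(\frac d{\sigma^2}\Big)\le\frac{2\sqrt d}{\sigma^2},\qquad \tau\Big(\frac{(1+\kappa)d}{\sigma^2}\Big)\le\frac{3}{2\kappa\sigma^2}e^{-\kappa^2d/8}.$$

Table 1 lists examples. ESG has density proportional to $\exp(-c|z|^\eta)$, normalized so that $\mathbb E|Z|^2=d\sigma^2$. Proofs are in Appendix A.

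**Table 1.** Score bounds.

| Noise | $S^2$ | $\tau(S^2)/S^2$ |
|---|---|---|
| Any $\sigma$-Cohen noise | $d/\sigma^2$ | at most $2/\sqrt d$ |
| ESG, fixed $\eta>0$ | $d/\sigma^2$ | $o(1)$ |
| ESG, $\eta=1$ | $(d+1)/\sigma^2$ | $0$ |
| Independent Laplace coordinates of scale $b$ | $d/b^2$ | $0$ |

EGG has an extra factor $|z|^{-2k}$ in its density, and its score norm need not concentrate. Theorem 5.3 covers it when $d-2k>2$.

## 5 Gaussian noise: the most informative for its score

In this section $Z$ is any noise with finite Fisher information. For $S\ge0$, put
$$\gamma=\frac{S^2}{d-1},\qquad D=\gamma L^2,\qquad \varepsilon_S=\frac{L^2\,\tau(S^2)}{d-1}.$$

**Theorem 5.1 (Exact comparison).** For every input distribution,
$$I(X;Y\mid U)\le I(X;V_\gamma)+\varepsilon_S. \tag{3}$$
For every $\alpha>1$ and $S>0$,
$$A_\alpha(Z)\le A_\alpha\big(G/\sqrt{\alpha\gamma}\big)+\tfrac12(\alpha^2-1)\,\varepsilon_S. \tag{4}$$
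In particular, both inequalities hold with no error term when $|\xi|\le S$.

The proof, in Appendix B, gradually replaces the observation $Y$ by a Gaussian one. Along the way, $Y$ loses information at a rate given by the posterior covariance between the score and the input. The Gaussian observation gains it at a rate given by the posterior variance of the input. Integration by parts in $U$ relates the two rates, and Cauchy–Schwarz shows that the gain covers the loss.

Total information does not determine the denoising error, since two noises might preserve different aspects of the input. The next theorem excludes this at leading order.

**Theorem 5.2 (Every feature).** Let $W$ be any random variable such that $(W,X)$ is independent of $(U,Z,G)$. Then
$$I(W;Y\mid U)\le I(W;V_\gamma)+9D^{4/5}+6\varepsilon_S .$$

For images and a $\sigma$-Cohen noise with fixed $\sigma$, the information can be of order $d$, while the error is $O(d^{4/5})$. The proof is in Appendix C. The gap in (3) is governed by the posterior variance of the input times a least-squares residual of the score, and revealing $W$ decreases both.

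For total information, the mean squared score is enough.

**Theorem 5.3 (Fisher information).** If $Z$ also has finite variance, then with $\gamma=J/(d-1)$,
$$I(X;Y\mid U)\le I(X;V_\gamma)+9(\gamma L^2)^{4/5}.$$

The proof is in Appendix D.

## 6 Denoised smoothing: no gain over Gaussian noise

Let $Z$ be $\sigma$-Cohen, let $0<\kappa\le1$, and let $d\ge1+1/\kappa$. Proofs are in Appendix E.

**Theorem 6.1 (Denoising error).** For every input distribution,
$$\mathrm{mmse}\Big(\frac{\sigma G}{1+\kappa}\Big)\le\mathrm{mmse}(Z)+\frac{L^2}{\kappa}\Big(18\Big(\frac\sigma L\Big)^{2/5}+\frac{24}{\sqrt d}\Big).$$

For images and fixed $\sigma$, take $\kappa=d^{-1/10}$. Gaussian noise then keeps a $1-o(1)$ fraction of the certificate, and its error per pixel exceeds that of $Z$ by at most $o(1)$.

**Theorem 6.2 (Exact recovery).** Suppose that $|x_i-x_j|\ge\Delta$ for $i\ne j$. Put
$$\sigma'=\frac{\sigma}{(1+\kappa)^2},\qquad \epsilon=2e^{-\kappa^2\Delta^2/(32\sigma^2)}+\frac{5L^2}{d\sigma^2}e^{-\kappa^2d/8}.$$
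Then $\mathrm{acc}(\sigma'G)\ge\mathrm{acc}(Z)-\epsilon$.

**Corollary 6.3 (Certified radius).** In the same setting, suppose that a denoiser for $Z$ returns each $x_i$ with probability at least $A$ over $(U,Z)$. Then a randomized denoiser for $\sigma'G$ returns each $x_i$ with probability at least $A-\epsilon$. If $A-\epsilon>1/2$, composing it with any classifier that is correct on the clean data certifies radius $\sigma'\Phi^{-1}(A-\epsilon)$ at every $x_i$.

Fix $A\in(1/2,1)$, and let $d$ and $\Delta/\sigma$ tend to infinity with $L/\sigma$ polynomial in $d$. The Gaussian radius is then $(1-o(1))\,\sigma\Phi^{-1}(A)$, which matches the radius that Cohen's formula gives for $Z$.

## 7 ESG: ties with Gaussian noise on every dataset

**Theorem 7.1.** Suppose that $|Z|/(\sigma\sqrt d)\to1$ and $\sigma^2|\xi(Z)|^2/d\to1$ in $L^1$ as $d\to\infty$, and that $L=O(\sigma\sqrt d)$. Then, uniformly over $(W,X)$,
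$$I(W;Y\mid U)=I(W;X+\sigma G)+o(d).$$
The hypotheses on $Z$ hold for ESG with any fixed $\eta>0$.

Thus the tie between certificates found by Shu et al. (2024) is also a tie in the information left for the classifier. Taking $\eta=1$ shows that the leading constant in Theorems 5.1–5.3 cannot be improved.

## 8 Conclusion

At a fixed certificate, Gaussian noise is asymptotically the easiest noise to remove, for every data distribution in a random orientation. Changing the shape of the noise cannot improve denoising at leading order.

Our results have three limits. For non-spherical noise they average over orientations, so they do not cover a noise aligned with the data. They bound classification only through recovery of the input, since an $o(d)$ error does not control a single label bit. Finally, Section 6 concerns Cohen's certificate and does not bound DSRS.

# Appendix

## A Proofs for Section 4

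**Regularization.** Let $K_r$ be independent of $Z$, with density proportional to $\exp(-\sqrt{1+|z|^2/r^2})$. The density of $Z+K_r$ is smooth and positive, has score bounded by $1/r$, and converges to $p$ in $L^1$ as $r\to0$.

If $Z$ has finite Fisher information, the new score is $\mathbb E[\xi(Z)\mid Z+K_r]$. By Jensen's inequality, $\tau$ does not increase. Since $X$ takes finitely many values, $A_\alpha$, $I(X;Y\mid U)$ and $I(W;Y\mid U)$ are $L^1$-continuous in $p$. In Appendices B and C we may therefore assume that $p$ is smooth and positive with bounded score.

**Proof of Lemma 4.1.** First suppose that $Z$ has finite Fisher information, so that $p\in W^{1,1}$. Fix a unit vector $\theta$, and put $T=\sigma\,\theta\cdot\xi(Z)$. Differentiating Definition 3.1 at $\delta=0$ gives
$$\mathbb E[g(Z)T]\le\Phi'\big(\Phi^{-1}(\mathbb Eg(Z))\big).$$
Take $g=\mathbf 1\{T>c\}$, and let $N$ be standard normal. The right side is the integral of $N$ over its upper tail of probability $\mathbb Eg(Z)$. Hence $\mathbb E(T-c)_+\le\mathbb E(N-c)_+$ for all $c$. The same holds for $-T$, so $\mathbb ET^{2k}\le\mathbb EN^{2k}$ for all integers $k\ge1$.

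Averaging over $\theta$ gives $\mathbb E|\sigma\xi(Z)|^{2k}\le\mathbb E|G|^{2k}$. In particular $J\le d/\sigma^2$. For $0<\lambda\le1/4$ it also gives
$$\mathbb E e^{\lambda(\sigma^2|\xi(Z)|^2-d)}\le e^{-\lambda d}(1-2\lambda)^{-d/2}\le e^{2d\lambda^2}.$$
The two bounds on $\tau$ follow from $x_+\le e^{\lambda x}/(e\lambda)$, with $\lambda=1/(4\sqrt d)$ and $\lambda=\kappa/4$ respectively.

For a general $\sigma$-Cohen noise, $Z+K_r$ is also $\sigma$-Cohen, so its Fisher information is at most $d/\sigma^2$. The square roots of these densities are bounded in $H^1$ and converge to $\sqrt p$ in $L^2$. Thus $\sqrt p\in H^1$, and the first case applies. ∎

**Table 1.** For ESG, $u=c|Z|^\eta$ has law $\Gamma(d/\eta,1)$, and $|\xi(Z)|=\eta u/|Z|$. Every fixed real power of $\eta u/d$ tends to $1$ in $L^1$. Since $\mathbb E|Z|^2=d\sigma^2$, it follows that $|Z|/(\sigma\sqrt d)\to1$ and $\sigma^2|\xi(Z)|^2/d\to1$ in $L^1$.

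For $\eta=1$, we have $|\xi|=c$ and $\mathbb E|Z|^2=d(d+1)/c^2$. For Laplace noise, each coordinate of $\xi$ is $\pm1/b$.

## B Proof of Theorem 5.1

### B.1 The interpolation

For $t\in[0,1]$ and $s\ge0$, observe $U$, $Y_t=tUX+Z$ and $V_s$. Let $\varphi$ be the density of $G$. Fix $\alpha\ge1$, and define the following functions of $(U,y,w)$:
$$a_i=Ux_i,\qquad \xi_i=\xi(y-ta_i),\qquad \ell_i=\mu_i\,p(y-ta_i)\,\varphi(w-\sqrt s\,x_i),\qquad \pi_i=\frac{\ell_i^\alpha}{\sum_j\ell_j^\alpha}.$$
Angle brackets average over independent indices drawn from $\pi$. We denote these indices by $1,2,3$. Put
$$\bar a=\langle a\rangle,\quad \bar\xi=\langle\xi\rangle,\quad b_i=a_i-\bar a,\quad v=a_1-a_2,\quad M=\langle bb^\top\rangle,\quad C=\langle\xi b^\top\rangle .$$
Then $\frac12\langle|v|^2\rangle=\operatorname{tr}M\le L^2$. Finally, write
$$[f]=\mathbb E_U\iint f\,\|\ell\|_\alpha\,dy\,dw .$$
For $\alpha=1$, $\pi$ is the posterior and $[\cdot]$ is the expectation over the observations.

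Since $\|\ell\|_\alpha\pi_i\le\ell_i$, the quantity $H=\langle(|\xi|^2-S^2)_+\rangle$ satisfies
$$[H]\le\tau(S^2). \tag{5}$$

Define $F(t,s)=[1]/(\alpha-1)$ if $\alpha>1$, and $F(t,s)=I(X;Y_t,V_s\mid U)$ if $\alpha=1$. All integrands below are bounded by a constant times $(1+|w|)\sum_i\ell_i$. Together with the bounded score, this justifies differentiation under the integral and integration by parts.

**Lemma B.1.** $\partial_tF=[\operatorname{tr}C]$ and $\partial_sF=\frac12[\operatorname{tr}M]$.

*Proof.* We have $\nabla_y\|\ell\|_\alpha=\|\ell\|_\alpha\bar\xi$ and $\nabla_y\pi_i=\alpha\pi_i(\xi_i-\bar\xi)$. Integrating $\operatorname{div}_y(\|\ell\|_\alpha\bar a)$ gives $[\bar\xi\cdot\bar a]=-\alpha[\operatorname{tr}C]$. Hence
$$\partial_t[1]=-[\langle\xi\cdot a\rangle]=-[\bar\xi\cdot\bar a+\operatorname{tr}C]=(\alpha-1)[\operatorname{tr}C].$$

For $\alpha=1$, $F$ is a constant plus $\mathbb E_U\iint\sum_i\ell_i\log\pi_i$. Using $\partial_t\ell_i=-a_i\cdot\nabla_y\ell_i$ and integrating by parts,
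$$\partial_tF=\mathbb E_U\iint\sum_i\ell_i\,a_i\cdot\nabla_y\log\pi_i=[\operatorname{tr}C].$$

The same computations in the variable $w$, whose score is $\sqrt s\,x_i-w$, give $\partial F/\partial\sqrt s=\sqrt s\,[\operatorname{tr}M]$. ∎

### B.2 The rotation identity

Define
$$\rho=\langle(\bar\xi\cdot b)(\xi\cdot b)\rangle,\qquad R=\tfrac12\langle(\xi_1\cdot\xi_2)|v|^2\rangle+(\operatorname{tr}C)^2-\rho .$$

**Lemma B.2.**
$$(d-1)[\operatorname{tr}C]=t\,\Big[R+(\alpha-1)\big((\operatorname{tr}C)^2-\operatorname{tr}(C^2)\big)\Big].$$

*Proof.* For antisymmetric $\Omega$, let $\partial_\Omega f(U)=\frac{d}{d\epsilon}f(e^{\epsilon\Omega}U)\big|_{\epsilon=0}$. Fix $u,\delta\in\mathbb R^d$, and put $v=U\delta$ and $\Omega=uv^\top-vu^\top$. We claim that every smooth $f$ on $O(d)$ satisfies
$$\mathbb E_U\,\partial_\Omega f=(d-1)\,\mathbb E_U\big((u\cdot v)f\big). \tag{6}$$
Indeed, let $E_{kl}=e_ke_l^\top-e_le_k^\top$, so that $\Omega=\sum_{k<l}\Omega_{kl}E_{kl}$. Haar invariance gives $\mathbb E_U\,\partial_{E_{kl}}(\Omega_{kl}f)=0$. Also $\partial_{E_{kl}}\Omega_{kl}=-u_kv_k-u_lv_l$. Summing over $k<l$ proves (6).

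Fix indices $i,j$, and substitute $y=z+ta_i$. For fixed $(z,w)$, neither $\xi_i=\xi(z)$ nor $\ell_i$ depends on $U$, and
$$\partial_\Omega\log\ell_k=t\,\xi_k\cdot\Omega(a_i-a_k).$$
Apply (6) with $u=\xi_i$, $\delta=x_i-x_j$ and
$$f=\|\ell\|_\alpha\pi_i\pi_j=\ell_i^\alpha\ell_j^\alpha\|\ell\|_\alpha^{1-2\alpha}.$$
Integrate over $(z,w)$ and sum over $i,j$. Since $\langle\xi_1\cdot v\rangle=\operatorname{tr}C$, we obtain
$$(d-1)[\operatorname{tr}C]=t\,\Big[\alpha\langle\xi_2\cdot\Omega v\rangle+(1-2\alpha)\langle\xi_3\cdot\Omega(a_1-a_3)\rangle\Big], \tag{7}$$
where $\Omega=\xi_1v^\top-v\xi_1^\top$.

To evaluate the two averages, use $v=b_1-b_2$ and independence of the indices:
$$\langle(\xi_2\cdot b_1)(\xi_1\cdot v)\rangle=\rho-\operatorname{tr}(C^2),\qquad \langle(\xi_2\cdot b_2)(\xi_1\cdot v)\rangle=(\operatorname{tr}C)^2-\rho .$$
The first average in (7) is therefore
$$\langle\xi_2\cdot\Omega v\rangle=\langle(\xi_1\cdot\xi_2)|v|^2\rangle-2\rho+\operatorname{tr}(C^2)+(\operatorname{tr}C)^2 .$$
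In the second, averaging over index $2$ replaces $v$ by $b_1$. After renaming index $3$ as $2$, it becomes
$$\langle(\xi_1\cdot\xi_2)(b_1\cdot v)\rangle-\langle(\xi_2\cdot b_1)(\xi_1\cdot v)\rangle=\tfrac12\langle(\xi_1\cdot\xi_2)|v|^2\rangle-\rho+\operatorname{tr}(C^2),$$
where we symmetrized the first term in $1$ and $2$. Substituting both into (7) proves the lemma. ∎

### B.3 The sign of the remainder

**Lemma B.3.** For every $\pi$,
$$R\le\tfrac12\langle|\xi_1|^2|v|^2\rangle,\qquad (\operatorname{tr}C)^2-\operatorname{tr}(C^2)\le\langle|\xi|^2\rangle\operatorname{tr}M .$$

*Proof.* Put $c_i=(\xi_i-\bar\xi)\cdot b_i$ and $f_i=\bar\xi\cdot b_i$. Then $\langle c\rangle=\operatorname{tr}C$ and $\langle f\rangle=0$, so
$$\rho=\langle f^2\rangle+\langle f\,(c-\langle c\rangle)\rangle\ge-\tfrac14\mathrm{Var}_\pi(c).$$
Next, write
$$(\xi_1-\xi_2)\cdot v=c_1+c_2-r_{12},\qquad r_{12}=(\xi_1-\bar\xi)\cdot b_2+(\xi_2-\bar\xi)\cdot b_1 .$$
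The term $r_{12}$ has mean zero in each index separately, so it is orthogonal to $c_1+c_2$. Hence
$$\langle|\xi_1-\xi_2|^2|v|^2\rangle\ge\big\langle((\xi_1-\xi_2)\cdot v)^2\big\rangle\ge4(\operatorname{tr}C)^2+2\mathrm{Var}_\pi(c).$$
It follows that $(\operatorname{tr}C)^2-\rho\le\frac14\langle|\xi_1-\xi_2|^2|v|^2\rangle$. The first claim now follows by symmetry from
$$\tfrac12\xi_1\cdot\xi_2+\tfrac14|\xi_1-\xi_2|^2=\tfrac14\big(|\xi_1|^2+|\xi_2|^2\big).$$

For the second claim,
$$(\operatorname{tr}C)^2-\operatorname{tr}(C^2)=\big\langle(\xi_1\cdot b_1)(\xi_2\cdot b_2)-(\xi_1\cdot b_2)(\xi_2\cdot b_1)\big\rangle .$$
The expression inside is the inner product of $\xi_1\wedge\xi_2$ with $b_1\wedge b_2$, so it is at most $|\xi_1||\xi_2||b_1||b_2|$. Its average is at most $\langle|\xi||b|\rangle^2\le\langle|\xi|^2\rangle\operatorname{tr}M$. ∎

### B.4 Conclusion of the proof

Since $|v|\le2L$, Lemmas B.2 and B.3 together with (5) give
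$$[\operatorname{tr}C]\le t\alpha\gamma\,[\operatorname{tr}M]+t(\alpha+1)\varepsilon_S .$$
By Lemma B.1,
$$\frac{d}{dt}F\big(t,\alpha\gamma(1-t^2)\big)=[\operatorname{tr}C]-t\alpha\gamma[\operatorname{tr}M]\le t(\alpha+1)\varepsilon_S .$$
Thus $F(1,0)\le F(0,\alpha\gamma)+\frac12(\alpha+1)\varepsilon_S$. For $\alpha=1$ this is (3). For $\alpha>1$, multiplying by $\alpha-1$ gives (4). ∎

## C Proof of Theorem 5.2

If $D<1$, then (3) and (1) give $I(W;Y\mid U)\le D/2+\varepsilon_S$, which suffices. Assume $D\ge1$, and put $\beta=D^{-1/5}$ and $K=D^{4/5}$. We use the notation of Appendix B with $\alpha=1$, and $\|\cdot\|$ is the operator norm.

**Step 1: fix the norm of the input.** Split $[0,L^2]$ into $\lceil1/\beta\rceil$ intervals of length at most $\beta L^2$, and condition on the interval containing $|X|^2$. This changes each of $I(W;Y\mid U)$ and $I(W;V_\gamma)$ by at most $\log\lceil1/\beta\rceil\le K$. It therefore suffices to prove the theorem with $7K$ in place of $9K$ when the numbers $|x_i|^2$ differ by at most $\beta L^2$.

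**Step 2: write the gap exactly.** Put $B=S^2\operatorname{tr}M-R$. For $s_0\ge0$, follow the path $s=s_0+\gamma(1-t^2)$. Lemmas B.1 and B.2 give
$$F(0,s_0+\gamma)-F(1,s_0)=\frac1{d-1}\int_0^1t\,\mathbb EB\,dt .$$
The same formula holds conditionally on $W$. Let $\pi'$ be the posterior given $(U,Y_t,V_s,W)$, and let primes mark quantities computed from it. Then $\mathbb E[\pi'\mid U,Y_t,V_s]=\pi$.

For these observations $O$, we have $I(W;O)=I(X;O)-I(X;O\mid W)$. Subtracting the two formulas gives
$$I(W;Y,V_{s_0}\mid U)-I(W;V_{s_0+\gamma})=\frac1{d-1}\int_0^1t\,(\mathbb EB'-\mathbb EB)\,dt. \tag{8}$$

**Step 3: find the leading part of $B$.** Define
$$Q=S^2-\langle|\xi|^2\rangle+\min_{\lambda\in\mathbb R,\ c\in\mathbb R^d}\langle|\xi-\lambda a-c|^2\rangle .$$
As a minimum of affine functions, $Q$ is concave in $\pi$. It satisfies $-H\le Q\le S^2$. Solving the least-squares problem gives
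$$Q\operatorname{tr}M=(S^2-|\bar\xi|^2)\operatorname{tr}M-(\operatorname{tr}C)^2 .$$
Hence, with $e=\frac12|v|^2-\operatorname{tr}M$,
$$B-Q\operatorname{tr}M=\rho-\langle(\xi_1\cdot\xi_2)\,e\rangle .$$

Step 1 and the identity $a_1\cdot a_2-|\bar a|^2=b_1\cdot a_2+\bar a\cdot b_2$ give
$$\langle e^2\rangle^{1/2}\le\beta L^2+2L\|M\|^{1/2}.$$
By Cauchy–Schwarz and $|b|\le2L$,
$$|\langle(\xi_1\cdot\xi_2)e\rangle|\le\langle|\xi|^2\rangle\langle e^2\rangle^{1/2},\qquad |\rho|\le2L\|M\|^{1/2}\langle|\xi|^2\rangle .$$
Since $\langle|\xi|^2\rangle\le S^2+H$ and $\|M\|\le L^2$, we conclude that
$$|B-Q\operatorname{tr}M|\le S^2\big(\beta L^2+4L\|M\|^{1/2}\big)+5L^2H. \tag{9}$$
The same bound holds with primes.

**Step 4: condition on $W$.** By Step 1 and convexity of $|\cdot|^2$,
$$\operatorname{tr}M'-\operatorname{tr}M\le\beta L^2+2\bar a\cdot(\bar a-\bar a').$$
Given $(U,Y_t,V_s)$, the second moment of $\bar a\cdot(\bar a-\bar a')$ is at most $\bar a^\top M\bar a\le L^2\|M\|$. Therefore
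$$\mathbb E(\operatorname{tr}M'-\operatorname{tr}M)_+\le\beta L^2+2L\,\mathbb E\|M\|^{1/2}.$$
The bounds on $Q'$ give
$$Q'\operatorname{tr}M'\le Q'\operatorname{tr}M+S^2(\operatorname{tr}M'-\operatorname{tr}M)_++L^2H' .$$
Concavity of $Q$ gives $\mathbb E(Q'\operatorname{tr}M)\le\mathbb E(Q\operatorname{tr}M)$. Combining these three inequalities with (9) and (5),
$$\mathbb EB'-\mathbb EB\le S^2\Big(3\beta L^2+6L\,\mathbb E\|M\|^{1/2}+4L\,\mathbb E\|M'\|^{1/2}\Big)+11L^2\tau(S^2). \tag{10}$$

**Step 5: average over $s_0$.** Choose $s_0$ uniformly in $[0,K/L^2]$. For fixed $t$, apply the second identity in (1) conditionally on $(U,Y_t)$, and then conditionally on $(U,Y_t,W)$. It shows that the averages of $\mathbb E\|M\|_F^2$ and $\mathbb E\|M'\|_F^2$ over $s_0$ are at most $L^4/K$. By Jensen's inequality, the averages of $\mathbb E\|M\|^{1/2}$ and $\mathbb E\|M'\|^{1/2}$ are at most $LK^{-1/4}=\beta L$.

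By (10), the average of (8) is at most
$$\tfrac{13}2\beta D+\tfrac{11}2\varepsilon_S\le\tfrac{13}2K+6\varepsilon_S .$$
Finally, $I(W;Y\mid U)\le I(W;Y,V_{s_0}\mid U)$. The chain rule, data processing and (1) give $I(W;V_{s_0+\gamma})\le I(W;V_\gamma)+K/2$. The total error is $7K+6\varepsilon_S$, as required. ∎

## D Proof of Theorem 5.3

Put $D=L^2J/(d-1)$. If $D<1$, then (3) with $S=0$ gives $I(X;Y\mid U)\le D$, which suffices. Otherwise, put $\beta=D^{-1/5}$ and $u_0=1/(\beta^4J)$. We smooth the noise slightly and then reveal the approximate size of its score.

By (2), there is $u\in(0,u_0)$ with
$$\int p_u\|\nabla^2\log p_u\|_F^2\le J/u_0=\beta^4J^2 .$$
Let $G'$ be a fresh standard Gaussian vector, $\tilde Z=Z+\sqrt uG'$ and $\tilde Y=UX+\tilde Z$. The observation $Y$ is a function of $(\tilde Y,G')$. The chain rule and (2) therefore give
$$I(X;Y\mid U)\le I(X;\tilde Y\mid U)+I(G';\tilde Z)\le I(X;\tilde Y\mid U)+\tfrac12\beta^{-4}.$$

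Write $\tilde\xi=\nabla\log p_u$, and reveal
$$\omega=|\tilde\xi(\tilde Z)|+\beta\sqrt J\,N,$$
where $N$ is an independent standard normal variable. Since $\omega$ is independent of $(X,U)$, conditioning on it cannot decrease $I(X;\tilde Y\mid U)$. Given $\omega$, the score of $\tilde Z$ at its realized value is
$$\xi_\omega=\tilde\xi+\frac{N}{\beta\sqrt J}\,\nabla|\tilde\xi| .$$
The second term has $L^2$ norm at most $\beta\sqrt J$. Hence $|\xi_\omega|-\omega$ has $L^2$ norm at most $2\beta\sqrt J$, and each of $|\xi_\omega|$ and $\omega$ has $L^2$ norm at most $2\sqrt J$. It follows that
$$\mathbb E\big(|\xi_\omega|^2-\omega^2\big)_+\le8\beta J,\qquad \mathbb E\omega^2\le(1+\beta^2)J .$$

Apply (3) conditionally on $\omega$, with $S=|\omega|$. By (1), the function $s\mapsto I(X;V_s)$ is increasing, concave and $L^2/2$-Lipschitz. Therefore
$$I(X;\tilde Y\mid U)\le I(X;V_\gamma)+\tfrac12\beta^2D+8\beta D .$$
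The three error terms sum to at most $9D^{4/5}$. ∎

## E Proofs for Sections 6 and 7

**Proof of Theorem 6.1.** Take $S^2=d/\sigma^2$ and $W=\sqrt{\kappa\gamma}\,X+G'$, with $G'$ a fresh standard Gaussian vector. For each of our observations $O$, we have $I(X;W\mid O)=I(X;W)-I(W;O)$. Theorem 5.2 thus gives
$$I(X;W\mid V_\gamma)\le I(X;W\mid U,Y)+9D^{4/5}+6\varepsilon_S .$$
By (1),
$$I(X;W\mid V_\gamma)\ge\frac{\kappa\gamma}2\,\mathbb E\operatorname{tr}M_{(1+\kappa)\gamma},\qquad I(X;W\mid U,Y)\le\frac{\kappa\gamma}2\,\mathrm{mmse}(Z).$$
Hence
$$\mathbb E\operatorname{tr}M_{(1+\kappa)\gamma}\le\mathrm{mmse}(Z)+\frac{L^2}\kappa\Big(18D^{-1/5}+\frac{12\,\tau(S^2)}{S^2}\Big).$$
The theorem follows from Lemma 4.1, $D\ge L^2/\sigma^2$ and $(1+\kappa)\gamma\le(1+\kappa)^2/\sigma^2$. ∎

**Proof of Theorem 6.2.** Take $\alpha=1+\kappa$ and $S^2=(1+\kappa)d/\sigma^2$, so that $\alpha\gamma\le(1+\kappa)^3/\sigma^2$. Let $\pi$ be the posterior given $V_{\alpha\gamma}$. Since $\mathrm{acc}(Z)\le A_\alpha(Z)$, inequality (4) and Lemma 4.1 give
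$$\mathbb E\|\pi\|_\alpha\ge\mathrm{acc}(Z)-\frac{5L^2}{d\sigma^2}e^{-\kappa^2d/8}.$$

Put $\zeta=e^{-\kappa\Delta^2/(16\sigma^2)}$, and list the points with $\pi_i\ge\zeta$. The list has at most $1/\zeta$ entries. The remaining coordinates of $\pi$ have $\ell_\alpha$ norm at most $\zeta^{1-1/\alpha}\le\zeta^{\kappa/2}$. So $X$ is on the list with probability at least $\mathbb E\|\pi\|_\alpha-\zeta^{\kappa/2}$.

Now take an independent Gaussian observation at level $\kappa/\sigma^2$, and output the listed point that is most likely for it. By a union bound, a listed $X$ is missed with probability at most
$$\zeta^{-1}e^{-\kappa\Delta^2/(8\sigma^2)}=\zeta\le\zeta^{\kappa/2}.$$
The two observations have total level at most $(1+\kappa)^4/\sigma^2=1/\sigma'^2$. Since $2\zeta^{\kappa/2}$ is the first term of $\epsilon$, the theorem follows. ∎

**Proof of Corollary 6.3.** The vectors of pointwise success probabilities of randomized denoisers for $\sigma'G$ form a compact convex subset of $[0,1]^n$. By Theorem 6.2, for every $\mu$ one of them has $\mu$-average at least $A-\epsilon$. The minimax theorem gives one whose coordinates are all at least $A-\epsilon$. Cohen's certificate applies to randomized base classifiers and gives the radius. ∎

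**Proof of Theorem 7.1.** With $S^2=d/\sigma^2$, the hypotheses give $\varepsilon_S=o(d)$. By (3) and (1),
$$I(X;Y\mid U)\le I(X;X+\sigma G)+o(d).$$

For the reverse inequality we decode as if the noise were Gaussian, following Lapidoth (1996). Define
$$\psi_i(z)=\log\sum_j\frac{\mu_j}{\mu_i}\exp\Big(-\frac{|x_i-x_j|^2+2z\cdot(x_i-x_j)}{2\sigma^2}\Big).$$
This is minus the logarithm of the Gaussian posterior of $x_i$ at the observation $x_i+z$. The conditional entropy of $X$ given $X+\sigma G$ is $\sum_i\mu_i\mathbb E\psi_i(\sigma G)$. By Gibbs' inequality, its conditional entropy given $(U,Y)$ is at most $\sum_i\mu_i\mathbb E\psi_i(U^\top Z)$.

Each $\psi_i$ is $2L/\sigma^2$-Lipschitz. Both $U^\top Z$ and $\sigma G$ are spherically symmetric, so we may couple them to have the same direction. Their expected distance is then at most
$$\mathbb E\big||Z|-\sigma\sqrt d\big|+\sigma=o(\sigma\sqrt d).$$
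Hence $I(X;Y\mid U)=I(X;X+\sigma G)+o(d)$, uniformly in $\mu$. Apply this to the law of $X$ and to its conditional laws given $W$, and subtract. Appendix A verifies the hypotheses for ESG. ∎
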